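# Reducing the Rank of All Sparse Relations with One Fixed Set of Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive relational models write an adjacency matrix as a low-rank matrix plus a weighted sum of patterns. We ask how far the rank can be reduced when the patterns must be chosen before the data are seen. For every fixed $0<\varepsilon\le 1$ we construct a set of at most $N^{1+\varepsilon}$ matrix positions and a small constant $\delta>0$ with the following property. Over any field, every $N\times N$ matrix with at most $N^{1+\delta}$ nonzero entries can be brought to rank $O(N^{1-\delta/2})$ by changing these positions only. For perfect matchings, $N^{1+o(1)}$ fixed patterns suffice to reach rank $o(N)$. Conversely, over the reals, $\Omega(N^2\log(2r)/r)$ fixed patterns of any kind are needed to reach rank $r$ when $1\le r\le 2^{-19}N$. The construction also gives a three-player pointer jumping protocol of cost $N^{1-\Omega(1)}$, shows that no family of complex Vandermonde matrices is Valiant-rigid, and inverts any function with $N^{1-\Omega_\varepsilon(1)}$ advice bits and $N^\varepsilon$ non-adaptive queries.

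## 1 Introduction

Factorization methods describe relational data through latent components, and their cost is governed by the number of these components. Nickel, Jiang and Tresp [16] showed that very simple relations can require a large number: the rank of an adjacency matrix is at least the number of its nontrivial strongly connected components. Their main example is the relation *marriedTo*, a perfect matching, whose rank is linear in the number $N$ of entities. To avoid this cost they introduced the additive relational effects model (ARE),

$$\mathbf Y\approx \mathbf R\times_1A\times_2A+\mathbf M\times_3W. \tag{1}$$

Here $A\in\mathbb R^{N\times r}$ holds the latent components, the *oracle tensor* $\mathbf M\in\mathbb R^{N\times N\times P}$ holds $P$ patterns, and $W$ holds their weights. Their experiments show large reductions of $r$, but their bounds concern only the model without the additive term.

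If the oracle may depend freely on the relation, there is nothing to bound, since it can contain the relation itself. We therefore fix the oracle first and ask whether one small set of patterns can reduce the rank of *all* sparse relations.

The available evidence suggests that it cannot. A fixed set of $N^{1+\varepsilon}$ pairs, with $\varepsilon<1$, misses almost every marriage of a random matching. If the pairs form a random graph, then reweighting them leaves even the identity matrix at rank $\Omega(N)$ [12, 4]. For all permutation matrices at once, Pudlák, Rödl and Sgall [17] obtained in effect rank $O(N\log\log N/\log N)$, using that many positions in every row. Polynomial savings are known for the translations of $\mathbb F_2^L$ [5, 9], but they rely on the group structure. We know of no earlier construction that gives rank $o(N)$ for all permutations with $N^{2-\Omega(1)}$ patterns.

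We show that $N^{1+o(1)}$ patterns suffice, and that the exponent 1 is optimal. Section 2 proves the main theorem, which constructs one sparse set of positions for all sparse matrices. Section 3 turns this set into a universal oracle for (1) and proves a lower bound for arbitrary real oracles. Section 4 applies the construction to matrix rigidity, communication complexity and function inversion.

**Preliminaries** Logarithms are to base 2 unless written $\ln$. We write $\operatorname{nnz}(Y)$ for the number of nonzero entries of $Y$. A *marriedTo relation* is a symmetric permutation matrix with zero diagonal. We use König's theorem that the edges of a bipartite multigraph of maximum degree $d$ split into $d$ matchings.

**Definition 1.** *The rank of a matrix $Y$ modulo a linear space $\mathcal M$ of matrices is* $\operatorname{rank}(Y\mid\mathcal M)=\min_{M\in\mathcal M}\operatorname{rank}(Y-M)$.

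**Definition 2.** *A mask is a set $\Omega\subseteq[N]\times[N]$. Its degree is the largest number of its positions in a row or column. We write $\operatorname{rank}(Y\mid\Omega)$ for the rank modulo the space of all matrices supported on $\Omega$.*

A mask of degree $d$ corresponds to an oracle with at most $dN$ patterns, each consisting of a single pair.

## 2 On the Rank of Sparse Relations Modulo a Fixed Mask

For $0<\varepsilon\le1$ put

$$\lambda=\log(2/\varepsilon),\qquad \delta=\delta(\varepsilon)=2^{-20}\,\varepsilon^3/\lambda^2 .$$

In the main theorem, $\varepsilon$ is allowed to depend on $N$.

**Theorem 1.** *For every $N\ge2$ and $0<\varepsilon\le1$ there is an explicit mask $\Omega=\Omega_{N,\varepsilon}$ of degree at most $N^\varepsilon$ such that every $N\times N$ matrix $Y$ over every field satisfies*

$$\operatorname{rank}(Y\mid\Omega)\le 46\,\sqrt{N\operatorname{nnz}(Y)/\varepsilon}\;N^{-\delta}.$$

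The proof groups the entities into small cells. We first write every permutation in terms of operations inside the cells and a few fixed swaps of address bits. We then show that each swap agrees, up to low rank, with a matrix that connects only nearby cells.

Let $L=\lceil\log N\rceil$ and $n=2^L$. If $\varepsilon L<16$, then $N^\delta\le2$, and the empty mask works because $\operatorname{rank}(Y)\le\sqrt{N\operatorname{nnz}(Y)}$. Assume from now on that $\varepsilon L\ge16$, and set

$$b=\lfloor\varepsilon L/8\rfloor\ge\varepsilon L/16,\qquad t=\lfloor L/b\rfloor-1\le16/\varepsilon,\qquad \beta=\frac{\varepsilon}{32\lambda}.$$

Identify $[n]$ with the strings of $L$ bits. Split each string into $t$ *digits* of $b$ bits and a *register* formed by the remaining bits. The register has at least $b$ and fewer than $2b$ bits. The digits together form the *label*, and a *cell* consists of all strings with a given label.

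A matrix has *radius* $\rho$ if its nonzero entries join only strings whose labels are at Hamming distance at most $\rho$. Radii add under matrix multiplication. A matrix of radius zero is called *local*; it is an arbitrary block-diagonal matrix whose blocks are the cells.

The mask $\Omega$ consists of all pairs whose labels are at distance at most $\beta L$. We have $\log(e/\beta)=\log(16e)+\log\lambda+\lambda\le8\lambda$. Hence the degree of $\Omega$ is at most

$$2^{2b}\sum_{j\le\beta L}\binom Lj\le 2^{\varepsilon L/4}(e/\beta)^{\beta L}\le n^{\varepsilon/2}\le N^\varepsilon. \tag{2}$$

We work with $n\times n$ matrices and restrict to the first $N$ rows and columns at the end. Let $S_i$ be the permutation matrix that exchanges digit $i$ with the first $b$ bits of the register. We call $S_1,\dots,S_t$ the *swaps*. The first lemma is a form of the classical routing argument for rearrangeable networks [6].

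**Lemma 1.** *Every $n\times n$ permutation matrix is a product of local permutation matrices and at most $4t$ swaps.*

*Proof.* Consider a permutation $\pi$ of a product set $X\times Z$. Form a bipartite multigraph on two copies of $Z$, with an edge from $z$ to $z'$ for each $(x,z)$ with $\pi(x,z)=(x',z')$. This graph is $|X|$-regular, so it has a proper edge coloring with color set $X$. If the edge of $(x,z)$ has color $c$, factor $\pi$ as

$$(x,z)\mapsto(c,z)\mapsto(c,z')\mapsto(x',z').$$

Each of the three maps is a permutation. The outer two change only the $X$-coordinate, and the middle one permutes $Z$ separately for each $c$.

Take $X$ to be the first digit, and repeat the argument on $Z$, simultaneously for all $c$. After $t$ steps, $\pi$ is a product of one local permutation and $2t$ permutations that each change a single digit. If $G$ changes only digit $i$, then $B=S_iGS_i$ changes only the register. Thus $G=S_iBS_i$ with $B$ local. $\square$

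A swap typically moves a label by about $b/2$ bits. Modulo a small fraction of the full rank, a multiple of $\sqrt b$ is enough.

**Lemma 2.** *For every swap $S$ and every $w>0$ there is an integer matrix $\tilde S$ of radius $2w$ such that, over every field,*

$$\operatorname{rank}(S-\tilde S)\le2n\,e^{-2w^2/b}.$$

*Proof.* The rank of an integer matrix over any field is at most its rank over $\mathbb Q$, so we work over $\mathbb Q$. Write $S=T_1\cdots T_b$, where $T_j$ exchanges bit $j$ of the digit with bit $j$ of the register. Each $T_j$ has radius one. Put $Q_j=(I-T_j)/2$ and $Q=\sum_jQ_j$.

The matrices $Q_j$ act on distinct tensor factors $\mathbb Q^4$ of $\mathbb Q^n$, each as a projection of rank one. Therefore $Q$ is diagonalizable, and its eigenvalue $z$ has multiplicity $n\Pr[\operatorname{Bin}(b,1/4)=z]$. On the corresponding eigenspace, $S$ acts as $(-1)^z$.

Let $z_0,\dots,z_0+d$ be the integers within distance $w$ of $b/4$, so that $d\le2w$. Define

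$$p(z)=(-1)^{z_0}\sum_{j=0}^{d}(-2)^j\binom{z-z_0}{j},\qquad \tilde S=p(Q).$$

If there are no such integers, take $p=0$. By the binomial theorem, $p(z)=(-1)^z$ for $z=z_0,\dots,z_0+d$. Hence $S-\tilde S$ vanishes on all eigenspaces with $|z-b/4|\le w$, and Hoeffding's inequality gives the rank bound. Since $Q$ has radius one, $\tilde S$ has radius $2w$.

For integrality, Vandermonde's convolution writes $\binom{z-z_0}{j}$ as an integer combination of the $\binom za$ with $a\le j$. Evaluation on joint eigenvectors shows that

$$\binom Qa=2^{-a}\sum_{J\subseteq[b],\,|J|=a}\ \prod_{l\in J}(I-T_l).$$

The factor $(-2)^j$ clears this denominator. $\square$

**Lemma 3.** *Over any field, let $F$ be a product, in any order, of $h\ge1$ permutation matrices and any number of local matrices. Then*

$$\operatorname{rank}(F\mid\Omega)\le\frac{128h}{\varepsilon}\,n^{1-2\delta/h^2}.$$

*Proof.* By Lemma 1, $F$ is a product of local matrices and at most $4th$ swaps. Replace every swap $S$ by the matrix $\tilde S$ of Lemma 2 with $w=\beta b/(8h)$, and call the new product $M$. Its radius is at most $4th\cdot2w=\beta bt\le\beta L$, so $M$ is supported on $\Omega$.

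Replacing one factor changes the product by a matrix of rank at most $\operatorname{rank}(S-\tilde S)$. Making the replacements one at a time gives

$$\operatorname{rank}(F-M)\le8th\,n\exp\!\Big(-\frac{\beta^2b}{32h^2}\Big).$$

The claim follows from $t\le16/\varepsilon$ and $\beta^2b/32\ge2^{-19}\varepsilon^3L/\lambda^2=2\delta L$. $\square$

*Proof of Theorem 1.* Call an $N\times N$ matrix a *weighted matching* if it has at most one nonzero entry in each row and column. After padding with zeros, it is a diagonal matrix times a permutation matrix. Diagonal matrices are local and $n<2N$. By Lemma 3, the rank of a weighted matching modulo the restricted mask is therefore at most

$$r_0=(256/\varepsilon)\,N^{1-2\delta}.$$

Now let $m=\operatorname{nnz}(Y)>0$ and $\Delta=\sqrt{2m/r_0}$. At most $2m/\Delta$ rows and columns of $Y$ have more than $\Delta$ nonzero entries. Setting them to zero changes $Y$ by rank at most $2m/\Delta$. By König's theorem, what remains is a sum of at most $\Delta$ weighted matchings. Rank modulo a linear space is subadditive, so

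$$\operatorname{rank}(Y\mid\Omega)\le 2m/\Delta+\Delta r_0=2\sqrt{2mr_0}\le46\sqrt{mN/\varepsilon}\,N^{-\delta}.\qquad\square$$

**Discussion** Interpolating parity on the likely values of a binomial variable is the technique with which Alman and Williams [2] showed that Walsh–Hadamard matrices are not rigid. Alman [1] extended their conclusion to general Kronecker powers. A swap is already as sparse as an invertible matrix can be, so those statements say nothing about it. We use interpolation to shorten the distance that the swap moves a label. This helps because Lemma 1 places every data-dependent operation in the same register. Such operations do not enlarge the mask, however many of them are composed, and so the permutation needs no algebraic structure.

## 3 A Universal Oracle for the Additive Model

Let $\mathbf M_\Omega$ be the oracle tensor whose slices are the matrices $e_ie_j^\top$ with $(i,j)\in\Omega_{N,\varepsilon}$. It has at most $N^{1+\varepsilon}$ slices and does not depend on the data.

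**Corollary 1.** *Every adjacency tensor with $N$ entities, $K$ relations and $m$ facts has an exact representation (1) with oracle $\mathbf M_\Omega$ and*

$$r\le92\sqrt{KmN/\varepsilon}\;N^{-\delta}.$$

*Proof.* Apply Theorem 1 to each slice to obtain $Y_k=E_k+M_k$, with $M_k$ supported on $\Omega$. The entries of $M_k$ form row $k$ of $W$. Let the columns of $A$ be an orthonormal basis for the sum of the row and column spaces of all $E_k$, and put $R_k=A^\top E_kA$. Then $E_k=AR_kA^\top$ and $r\le2\sum_k\operatorname{rank}(E_k)$. The Cauchy–Schwarz inequality gives the bound. $\square$

For fixed $K$ and $\varepsilon$, all data of bounded average degree thus have additive rank $O(N^{1-\delta})$, whatever their number of strongly connected components. The resulting model resembles that of Koren [13], in which each item has learned weights on a set of neighbors. Here the same neighborhoods serve every data set.

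We next bound the number of patterns from below. The patterns may be dense, and their entries and weights may be arbitrarily large.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N$ be even and let $r$ be an integer with $1\le r\le2^{-19}N$. Suppose that $\mathcal M\subseteq\mathbb R^{N\times N}$ is a linear space of dimension $P$ and that $\operatorname{rank}(Y\mid\mathcal M)\le r$ for every marriedTo relation $Y$. Then*

$$P\ge c\,N^2\log(2r)/r .$$

A low-rank correction can be huge in every matrix norm. We therefore compare matrices through their graphs, on which such a correction has little effect.

**Distances between Graphs** For $A,B\in\mathbb R^{v\times v}$, let $\theta_1,\dots,\theta_v$ be the principal angles between the subspaces $\{(x,Ax)\}$ and $\{(x,Bx)\}$ of $\mathbb R^{2v}$. Put $d(A,B)^2=\sum_l\sin^2\theta_l$. Then $\sqrt2\,d(A,B)$ is the Frobenius distance between the two orthogonal projections, so $d$ is a metric. The subspaces meet in dimension $v-\operatorname{rank}(A-B)$, whence

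$$d(A,B)^2\le\operatorname{rank}(A-B). \tag{3}$$

The graph of $A$ and its orthogonal complement have the orthonormal bases

$$\begin{pmatrix}I\\A\end{pmatrix}(I+A^\top A)^{-1/2},\qquad \begin{pmatrix}-A^\top\\I\end{pmatrix}(I+AA^\top)^{-1/2}.$$

Consequently the numbers $\sin\theta_l$ are the singular values of

$$E=(I+AA^\top)^{-1/2}(B-A)(I+B^\top B)^{-1/2}. \tag{4}$$

Likewise, the symmetric kernel

$$\kappa(A,B)=\frac{\det(I+A^\top B)}{\sqrt{\det(I+A^\top A)\det(I+B^\top B)}}$$

satisfies $\kappa(A,A)=1$ and $\kappa(A,B)^2=\prod_l\cos^2\theta_l\le e^{-d(A,B)^2}$.

The next lemma applies the entrywise power argument of Alon [3] to this kernel.

**Lemma 4.** *Suppose that a space of real $v\times v$ matrices of dimension at most $P$, with $v\ge2$, contains $T\ge e^v$ matrices at pairwise distance $d\ge\sqrt v/100$. Then $P\ge c_1\ln T$ for an absolute constant $c_1>0$.*

*Proof.* Call the matrices $M_1,\dots,M_T$. Let $q=\lceil10^4(\ln T)/v\rceil$ and $H_{ij}=\kappa(M_i,M_j)^q$. The symmetric matrix $H$ has unit diagonal, and $H_{ij}^2\le1/T$ for $i\ne j$. Therefore

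$$\operatorname{rank}(H)\ge(\operatorname{tr}H)^2/\|H\|_F^2\ge T/2.$$

After rescaling rows and columns, row $i$ lists values of $M\mapsto\det(I+M_i^\top M)^q$. This is a polynomial of degree at most $qv$ in at most $P$ variables. Hence $T/2\le\binom{P+qv}{P}$, which in particular forces $P\ge1$.

We have $qv\le C\ln T$ with $C=10^4+1$. Putting $x=P/\ln T$ and taking logarithms gives $\frac12\le x\ln\big(e(1+C/x)\big)$. The right side tends to zero as $x\to0$, so $x$ is bounded below by an absolute constant. $\square$

**A Packing of Sparse Matrices** It remains to find many sparse matrices that are far apart in this metric.

**Lemma 5.** *Let $v=sg$, where $s\ge1$ and $g\ge4$ are integers and $g$ is even. There are at least $\frac12(g/4e)^{vs/2}$ matrices in $\{0,\pm1\}^{v\times v}$, each with $s$ nonzero entries in every row and column, such that any two of them satisfy $d(Y/\sqrt s,Y'/\sqrt s)\ge\sqrt v/56$.*

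*Proof.* Let $Y$ be an $s\times s$ array of independent uniform $g\times g$ permutation matrices, with independent uniform signs on the nonzero entries. In

$$\operatorname{tr}\big((YY^\top)^2\big)=\sum_{i,i',j,j'}y_{ij}y_{i'j}y_{i'j'}y_{ij'},$$

only terms with $i=i'$ or $j=j'$ have nonzero expectation. The expectation is thus at most $2vs^2$. Call $Y$ *good* if the trace is at most $4vs^2$. This event has probability at least $1/2$.

A random $g\times g$ permutation matrix contains $j$ prescribed positions of a matching with probability $(g-j)!/g!\le(e/g)^j$. So $Y$ shares at least half of its $vs$ nonzero positions with a fixed outcome $Y'$ with probability at most $2^{vs}(e/g)^{vs/2}$. A maximal family of good matrices with pairwise overlap less than one half therefore has the stated size.

For two members put $A=Y/\sqrt s$ and $B=Y'/\sqrt s$. Then $\|B-A\|_F^2\ge v$. In the Schatten 4-norm we have $\|A\|_4^4\le4v$ and $\|(I+AA^\top)^{1/2}\|_4^4\le v+2v+4v=7v$, and similarly for $B$. Hölder's inequality and (4) give

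$$v\le\operatorname{tr}\Big((B-A)^\top(I+AA^\top)^{1/2}E\,(I+B^\top B)^{1/2}\Big)\le2(4v)^{1/4}(7v)^{1/2}\|E\|_4 .$$

The singular values of $E$ are at most one, so $d(A,B)^2\ge\|E\|_4^4\ge v/56^2$. $\square$

*Proof of Theorem 2.* Put $g=2^{17}r$, $s=\lfloor N/(4g)\rfloor\ge1$ and $v=sg$. Then $N/8\le v\le N/4$. Fix two disjoint sets of $v$ entities. Every partial matching between them extends, using the remaining entities, to a marriedTo relation with no further marriages between the two sets. Let $\mathcal M'$ be the restriction of $\mathcal M$ to the corresponding $v\times v$ block. Every partial permutation matrix then has rank at most $r$ modulo $\mathcal M'$.

Let $Y_1,\dots,Y_T$ be given by Lemma 5. The positive and negative parts of $Y_i$ are each a sum of at most $s$ partial permutation matrices. Hence some $M_i\in\mathcal M'$ satisfies

$$\operatorname{rank}(Y_i/\sqrt s-M_i)\le2sr=v/256^2.$$

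By (3) and the triangle inequality, the $M_i$ have pairwise distance at least $(1/56-2/256)\sqrt v\ge\sqrt v/100$. Since $g/4e\ge2^{13}r$, we also have $\ln T\ge\frac{vs}{2}(8+\ln r)\ge v$. Lemma 4 now applies, and $vs=v^2/g\ge2^{-23}N^2/r$ gives the theorem. $\square$

**Corollary 2.** *Let $P(N)$ be the least number of fixed real patterns modulo whose span every marriedTo relation has rank at most $N/\log N$. For large even $N$,*

$$\Omega(N\log^2N)\le P(N)\le N\cdot2^{128(\log N)^{2/3}\log\log N}.$$

*In particular, $P(N)=N^{1+o(1)}$.*

*Proof.* The lower bound is Theorem 2. For the upper bound take $\varepsilon=128\log\log N/(\log N)^{1/3}$ in Theorem 1. For large $N$ we have $\lambda\le\log\log N$, so $\delta\log N\ge2\log\log N$. The rank is then at most $46N/(\log N)^{11/6}$. $\square$

## 4 Applications

Throughout this section $\varepsilon$ is fixed and $N$ is sufficiently large.

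**Pointer Jumping** The input consists of an index $i\in[N]$, a function $f:[N]\to[N]$ and a vector $x\in\mathbb F_2^N$. The first player sees $(f,x)$, the second sees $(i,x)$, and the third sees $(i,f)$. They speak in this order, and the third must output $x_{f(i)}$. The cost is at least $\Omega(\sqrt N)$ [19]. The best earlier protocols known to us cost $O(N\log\log N/\log N)$, for permutations [17] and for general functions [7].

**Corollary 3.** *Three-player pointer jumping has a deterministic protocol of cost $O(N^{1-\delta(1/2)})$ in which the first two players speak simultaneously.*

*Proof.* Let $Y_f$ be the matrix with $(Y_fx)_i=x_{f(i)}$. It has $N$ nonzero entries. Theorem 1 over $\mathbb F_2$, with $\varepsilon=1/2$, gives $Y_f=M+UV$. Here $M$ is supported on $\Omega$ and $V$ has $O(N^{1-\delta})$ rows. Fix such a decomposition for each $f$.

The first player sends $Vx$. The second sends the at most $\sqrt N$ bits $x_j$ with $(i,j)\in\Omega$, which requires no knowledge of $f$. The third outputs $(Mx)_i+(UVx)_i$. $\square$

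**Matrix Rigidity** Following Valiant [18], call a family of matrices *non-rigid* if, for every $\varepsilon>0$, changing $O(N^{1+\varepsilon})$ entries reduces the rank to $O(N/\log\log N)$. In this definition the changed positions may depend on the matrix. Theorem 1 shows that this freedom is unnecessary.

**Corollary 4.** *Over any field, a family $(Y_N)$ is non-rigid if and only if $\operatorname{rank}(Y_N\mid\Omega_{N,\varepsilon})=O(N/\log\log N)$ for every fixed $0<\varepsilon\le1$.*

*Proof.* The condition implies non-rigidity because the masks are sparse. Conversely, given $\varepsilon$, use non-rigidity with $O(N^{1+\delta(\varepsilon)})$ changes. Theorem 1 moves these changes into $\Omega_{N,\varepsilon}$ at an additional cost of $O(N^{1-\delta/2})$ in rank. $\square$

**Toeplitz and Vandermonde Matrices** Dvir and Liu [10] proved that complex Fourier and Toeplitz matrices are non-rigid, with a rank bound of the form $N^{1-o(1)}$. Lokam [15] showed that generic Vandermonde matrices need $\Omega(N^2)$ changes to reach a rank that is a small multiple of $\sqrt N$. Lemma 3 gives a power saving for both classes, for arbitrary nodes.

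A *stage* on $n=2^L$ positions partitions them into groups, applies a map to each group, and then permutes the positions. The group sizes are powers of two not exceeding $n^{\varepsilon/16}$. The partition and the permutation do not depend on the input. Cells have size at least $2^b\ge n^{\varepsilon/16}$, so the groups can be packed into cells in order of decreasing size. A stage is thus a cell-by-cell map between two permutations.

**Corollary 5.** *For every fixed $0<\varepsilon\le1$ there is $\eta>0$ such that, for large $N$, every complex $N\times N$ Toeplitz or Vandermonde matrix can be brought to rank $N^{1-\eta}$ by changing at most $N^\varepsilon$ entries in each row and column.*

*Proof.* By Lemma 3 and (2), it suffices to realize the matrix as a submatrix of a product of $O_\varepsilon(1)$ linear stages on $n=O(N)$ positions. Let $g$ be the largest admissible group size.

In a radix-two fast Fourier transform, any $\log g$ consecutive layers act on disjoint groups of size $g$. Transforms whose lengths are powers of two therefore take $O_\varepsilon(1)$ stages, also when several run in parallel. A Toeplitz matrix is a submatrix of a circulant whose order is a power of two and at most four times as large. That circulant is a product of two transforms and a diagonal matrix. This proves the Toeplitz case.

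A Vandermonde matrix evaluates a polynomial at $N$ nodes, and by adding nodes we may assume that $N$ is a power of two. We use the usual remainder tree with branching factor $g$. Suppose that a polynomial $f$ of degree less than $D$ is to be evaluated at $D$ nodes. Split the nodes into $g'=\min(g,D)$ lists of length $D'=D/g'$, and let $Q_i$ be the product of $X-z$ over list $i$. Write $f=\sum_{j<g'}f_jX^{jD'}$ with $\deg f_j<D'$. Then

$$u_i=\sum_{j<g'}f_j\cdot\big(X^{jD'}\bmod Q_i\big)$$

has degree less than $2D'$ and is congruent to $f$ modulo $Q_i$. After Fourier transforms of length $2D'$, the map $(f_j)\mapsto(u_i)$ acts separately on each frequency, that is, on groups of size $g'$.

The quotient of $u_i$ by $Q_i$ is obtained from the upper $D'$ coefficients of $u_i$ by the inverse of a unit triangular Toeplitz matrix, which is again Toeplitz. One more Toeplitz product and a subtraction give the remainder. Each level of the tree thus takes $O_\varepsilon(1)$ stages on $O(N)$ positions, with work positions reset to zero between uses. After $O(1/\varepsilon)$ levels the remainders are the required values. $\square$

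**Function Inversion** A function $f:[N]\to[N]$ is preprocessed into an advice string. Given $y$, an algorithm reads the advice, queries $f$, and must return a preimage of $y$ or report that none exists. Only the advice length and the number of queries are counted.

Corrigan-Gibbs and Kogan [8] asked whether non-adaptive queries permit a useful tradeoff. They also showed that strong lower bounds, for queries that depend on $y$ alone, would imply circuit lower bounds. The non-adaptive algorithm of Golovnev et al. [11] uses $\Theta(N\log(N/T))$ advice bits for $T$ queries. We make both resources polynomially smaller than $N$, using a nonlinear form of Lemma 3.

**Lemma 6.** *Let $F$ act on $n$ words of $u$ bits. Suppose that $F$ is a composition of $h\ge1$ fixed permutations and any number of arbitrary cell-by-cell maps. Then there is a function $\sigma$ of the input, with at most $(128h/\varepsilon)\,u\,n^{1-2\delta/h^2}$ bits, such that output word $i$ is determined by $\sigma$ and the input words $j$ with $(i,j)\in\Omega$.*

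*Proof.* Expand the permutations by Lemma 1, and choose $w$ and $\tilde S$ as in Lemma 3. For each swap write $S=\tilde S+UV$ over $\mathbb F_2$, where $V$ has $\operatorname{rank}(S-\tilde S)$ rows. Let $z\in\mathbb F_2^{n\times u}$ be the state that enters this swap, and include $Vz$ in $\sigma$. The rank sum in Lemma 3 bounds the total length.

Given $\sigma$, each cell of $Sz=\tilde Sz+U(Vz)$ is determined by the cells of $z$ within distance $2w$. Cell-by-cell maps add no distance. By induction, each output cell is determined by $\sigma$ and the input cells within distance $4th\cdot2w\le\beta L$. $\square$

**Corollary 6.** *For every fixed $0<\varepsilon\le1$ there is $\eta>0$ such that, for large $N$, every $f:[N]\to[N]$ can be inverted deterministically with $N^{1-\eta}$ advice bits and $N^\varepsilon$ queries whose positions depend only on $y$.*

*Proof.* Extend $f$ by the identity to a domain $[N']$, where $N'<2N$ is a power of two. Form the $n=2N'$ words $(f(i),1,i)$ and $(y,0,0)$ for $i,y\in[N']$. Each has $O(\log N)$ bits and depends on at most one value of $f$.

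Sort the words lexicographically. The word $(y,0,0)$ is now immediately followed by some $(y,1,i)$ exactly when $y$ has a preimage. Two stages on adjacent pairs copy this $i$ into the last field of $(y,0,0)$. A second sort, by the middle field and then the first, places the answer for $y$ in position $y$.

Leighton's columnsort [14] sorts $k$ columns of even height $a$, provided that $k$ divides $a$ and $a\ge2k^2$. It uses fixed permutations and four rounds of sorting disjoint columns or half-columns. For a large power of two $n$, take $a$ to be the least power of two with $a^3\ge2n^2$, and $k=n/a$. The conditions hold and $a\le n^{3/4}$. Recursing until the groups have admissible size gives a sorting procedure with $O_\varepsilon(1)$ stages.

The whole computation therefore satisfies Lemma 6 with $h=O_\varepsilon(1)$. The advice is $\sigma$, and by (2) the number of queries is at most $n^{\varepsilon/2}\le N^\varepsilon$. $\square$

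## 5 Concluding Remarks

One fixed oracle with $N^{1+\varepsilon}$ patterns lowers the rank of every relation of bounded average degree to $O(N^{1-\delta})$. For marriedTo relations, the number of real patterns needed to reach rank $N/\log N$ is $N^{1+o(1)}$. An additive model can thus overcome the strongly connected component bound without any pattern being computed from the data.

These results concern exact representation for very large $N$. The constant $\delta$ is tiny, the weights can be large, and the model has more parameters than the data have facts. We claim no gain in runtime or prediction. The precise tradeoff also remains open: with $N^{1+\varepsilon}$ real patterns, the best saving in the exponent of the rank lies between $\Omega(\varepsilon^3/\log^2(2/\varepsilon))$ and $\varepsilon$. We also do not know whether $N\operatorname{polylog}N$ patterns can give rank $o(N)$.
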